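# Outer-approximation of programs with univariate convex constraints: Exponential convergence independent of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many supporting lines are needed to solve a program in which linear constraints couple $n$ univariate convex constraints with bounded domains and finite slopes. Factorable relaxations have this form, and the sandwich rules used to linearize them leave an error of order $1/k^2$ with $k$ lines per function. We propose a rule that bisects every interval whose distance from the current solution is smaller than its length. After $k$ linear programs and at most $9k+2$ lines per function, an average of the solutions costs no more than the optimum and violates each constraint by a relative error of at most $(3/4)^k$. The rate is independent of $n$ and of the linear constraints, and no constraint qualification is needed.

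With $q$ integer variables, the rule reaches accuracy $\epsilon$ with $O(2^q\log(1/\epsilon))$ mixed-integer linear programs and $O(2^q\log(1/\epsilon))$ evaluations per function. For $\epsilon\le16^{-q-2}$, the number of evaluations is optimal among deterministic algorithms, up to a constant factor. A variant converges exponentially on smooth nonconvex programs that satisfy a global quadratic growth condition with known constants. Finally, we show that univariate structure is essential: for bivariate convex constraints coupled by a general polytope, no algorithm based on evaluations has a dimension-free rate better than polynomial.

## 1. Introduction

Deterministic global optimization relies heavily on the reduction of nonlinear programs to linear ones. A factorable program is first broken into linear equations, bilinear terms, and univariate functions, which are replaced by convex and concave estimators [14]. The estimators that remain nonlinear are then replaced by supporting lines. Tawarmalani and Sahinidis [20] based the linear relaxations of their solver BARON on this last step. They placed the lines with the sandwich algorithm [19] and proved that their projective error rule leaves an error of $O(1/k^2)$ with $k$ lines. The parabola shows that this order cannot be improved if a function is to be approximated over its whole domain.

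A relaxation, however, only has to be accurate in the places that determine the optimum. For a single function, bisection finds such a place with $O(\log(1/\epsilon))$ lines. The difficulty lies in the coupling, since the right place for each function depends on all the others. Adding lines at the solution of the relaxation [11, 21, 22] may correct only one function per iteration. The general methods with logarithmic dependence on accuracy that we know of pay for the coupling elsewhere. Their linear programs grow with the subdeterminants of the constraint matrix [10], or their number of sequential steps grows with the dimension [9, 17].

In this paper, we show that for univariate convex functions the coupling costs only a constant factor. Any number of such functions, linked by arbitrary linear constraints, can be handled with the same order of iterations and of lines per function as one function minimized by bisection.

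Section 2 states the problem. In Section 3, we present the rule and prove its two properties: it adds a constant number of lines per iteration on average, and it makes a weighted average of any subsequence of the iterates nearly feasible. In Section 4, we derive convergence rates for continuous and mixed-integer convex programs, and for nonconvex programs under a growth condition, and we discuss earlier work. Section 5 contains the lower bounds.

## 2. Outer-approximation in factorable programming

Consider the program

$$
\text{(R)}\qquad \min\{cz \mid z\in S,\ \ \phi_i(x_i)\le y_i,\ i=1,\dots,n\},
$$

where $S$ is compact, $x_i$ and $y_i$ are affine functions of $z$, and $x_i\in[a_i,b_i]$ on $S$, with $a_i<b_i$. Each $\phi_i$ is convex on $[a_i,b_i]$. An *evaluation* at $t$ returns $\phi_i(t)$ and a finite subgradient $\phi_i'(t)$, and hence a supporting line. We denote the optimal value by $v^*$, with $v^*=\infty$ if (R) is infeasible.

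As in the analysis of the sandwich algorithm, errors are measured relative to

$$
w_i=(b_i-a_i)\big(\phi_i'(b_i)-\phi_i'(a_i)\big).
$$

Let $Z_\epsilon$ be the set of $z$ with $x_i\in[a_i,b_i]$ and $\phi_i(x_i)\le y_i+\epsilon w_i$ for all $i$. The points of $S\cap Z_\epsilon$ are called *$\epsilon$-feasible*. For $0<\epsilon<1$, we write

$$
m(\epsilon)=\lceil\log_{4/3}(1/\epsilon)\rceil .
$$

All computations are assumed to be exact.

*Remark 1.* The nonlinear relaxations of [20, Section 3] have the form (R), with $S$ a polytope, whenever their ranges are bounded and their estimators have finite slopes. Concave overestimators are included by changing signs. Different constraints may share variables, so compositions of any depth are allowed.

*Remark 2.* Adding a line at each solution does not give a dimension-free exponential rate. Minimize $\sum_i y_i$ subject to $\sum_i x_i=1/2$, $x,y\in[0,1]^n$, and $x_i^2\le y_i$, starting from the supporting lines at $0$ and $1$. For every $k\le n$, the $k$th linear program has an optimal vertex with $y=0$, $x_k=1/2$, and all other $x_i=0$. The bound may therefore stay at $0$ for $n$ iterations. Yet every $\epsilon$-feasible point costs at least $1/(4n)-2n\epsilon$, which is positive for $\epsilon=1/(9n^2)$. Theorem 1 below gives a positive bound after $O(\log n)$ iterations.

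## 3. Proximity bisection

The algorithm keeps a partition $\Pi_i$ of $[a_i,b_i]$ into closed intervals, whose endpoints we call breakpoints. It has a parameter $\gamma>0$. Except in Lemma 1 and Section 4.3, we take $\gamma=1$.

**Algorithm Proximity**

**Step 0.** Set $\Pi_i=\{[a_i,b_i]\}$ for all $i$, and set $k=1$.

**Step 1.** Solve the master problem

$$
L_k=\min\{cz\mid z\in S,\ \ y_i\ge\phi_i(t)+\phi_i'(t)(x_i-t)\ \text{ for all } i \text{ and all breakpoints } t \text{ of }\Pi_i\}.
$$

If it is infeasible, stop; (R) is then infeasible. Otherwise, let $z^k$ be a solution.

**Step 2.** For each $i$, bisect every $I\in\Pi_i$ such that

$$
\operatorname{dist}(x_i^k,I)<\gamma|I|.
$$

The new halves are not examined until the next iteration. Increase $k$ by one and go to Step 1.

Step 2 uses neither function values nor dual multipliers. The master problems are nested relaxations of (R), so $L_1\le L_2\le\dots\le v^*$.

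### 3.1. Size of the relaxations

One iteration may bisect intervals of many different lengths. We show first that this cannot happen often.

**Lemma 1.** *For any sequence of points $x_i^1,x_i^2,\ldots\in[a_i,b_i]$, the partition $\Pi_i$ has at most $(5\gamma+4)k+2$ breakpoints after $k$ iterations.*

*Proof.* Drop the index $i$ and scale the domain to $[0,1]$. An interval of length $2^{-j}$ has *level* $j$. Let $d_k$ be the largest level of an interval bisected in iteration $k$. It is well defined because an interval containing $x^k$ is always bisected. Put

$$
U_j(k)=\bigcup_{r\le k:\ d_r\ge j}\big[x^r-(\gamma+1)2^{-j},\ x^r+(\gamma+1)2^{-j}\big].
$$

The intervals of level $j$ bisected in the first $k$ iterations lie in $U_j(k)$ and have disjoint interiors. The total number of bisections is therefore at most

$$
\Phi_k=\sum_{j\ge0}2^j|U_j(k)|,
$$

where $|\cdot|$ denotes Lebesgue measure and $\Phi_0=0$.

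Write $d=d_k$. Iteration $k$ leaves the terms with $j>d$ unchanged, and it increases the term $j=d$ by at most $2(\gamma+1)$. If $d\ge1$, take an interval of level $d$ bisected in iteration $k$. Its parent was bisected in an iteration $r<k$. Hence $d_r\ge d-1$ and

$$
|x^k-x^r|\le\gamma2^{-d}+2\cdot2^{-d}+2\gamma2^{-d}=(3\gamma+2)2^{-d}.
$$

For $j<d$, the set $U_j(k-1)$ already contains the interval centered at $x^r$, so its measure grows by at most $|x^k-x^r|$. These terms together grow by less than $3\gamma+2$. Thus $\Phi_k-\Phi_{k-1}\le5\gamma+4$. □

### 3.2. Averaging the iterates

The next lemma is the source of the dimension-free rate. It treats each function separately, but its weights are the same for all functions. Let $\hat\phi_i$ be the piecewise linear interpolant of $\phi_i$ at the breakpoints present after iteration $K$. It is convex, and $\hat\phi_i\ge\phi_i$.

**Lemma 2.** *Let $\gamma=1$, and let $k_1<\dots<k_m\le K$ be any iterations. Define*

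$$
\bar z^1=z^{k_1},\qquad \bar z^j=\tfrac34\bar z^{j-1}+\tfrac14z^{k_j}\quad(j=2,\dots,m).
$$

*Then, for every $i$,*

$$
\phi_i(\bar x_i^m)\le\hat\phi_i(\bar x_i^m)\le\bar y_i^m+(3/4)^m w_i .
$$

*Proof.* Drop the index $i$. At each breakpoint $t$, the number $\phi'(t)$ is a subgradient of $\hat\phi$. Extend these numbers to a selection $\hat\phi'$ of subgradients on $[a,b]$. Any such selection is nondecreasing. Put $s=\bar x^m$ and define

$$
\ell(x)=\hat\phi(s)+\hat\phi'(s)(x-s),\qquad h=\hat\phi-\ell\ge0,\qquad h'=\hat\phi'-\hat\phi'(s).
$$

The function $\sigma(z)=y-\ell(x)$ is affine, and we must show that $\sigma(\bar z^m)\ge-(3/4)^mw$.

Choose nested intervals $I_k=[t_k,u_k]$ containing $s$, where $I_k$ belongs to the partition at the start of iteration $k$. Then $h'(t_k)\le0\le h'(u_k)$. Define

$$
\psi_k=|I_k|\,\min\{-h'(t_k),\,h'(u_k)\}\ \ge 0.
$$

Since $h'$ is nondecreasing, the sequence $\psi_k$ is nonincreasing, and $\psi_{k+1}\le\psi_k/2$ whenever $I_k$ is bisected. Also, $\psi_1\le w/2$.

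The point $z^k$ satisfies the supporting lines at $t_k$ and $u_k$. Subtracting $\ell$ and using $h\ge0$ gives

$$
\sigma(z^k)\ge\max\{h'(t_k)(x^k-t_k),\ h'(u_k)(x^k-u_k)\}.
$$

If $x^k\in I_k$, the right-hand side is at least $-\psi_k$. If $x^k\notin I_k$, the term of the nearer endpoint is at least $\psi_k\operatorname{dist}(x^k,I_k)/|I_k|$. By Step 2, there are thus two possibilities:

- $I_k$ is bisected, $\psi_{k+1}\le\psi_k/2$, and $\sigma(z^k)\ge-\psi_k$;
- $I_k$ is not bisected, $\psi_{k+1}=\psi_k$, and $\sigma(z^k)\ge\psi_k$.

In both cases,

$$
\sigma(z^k)\ge4\psi_{k+1}-3\psi_k. \tag{1}
$$

Let $e_j=\sigma(\bar z^j)-\psi_{k_j+1}$. The two cases give $e_1\ge-\frac32\psi_{k_1}\ge-\frac34w$. For $j\ge2$, inequality (1) and $\psi_{k_j}\le\psi_{k_{j-1}+1}$ give

$$
e_j\ge\tfrac34\big(\sigma(\bar z^{j-1})-\psi_{k_j}\big)\ge\tfrac34e_{j-1}.
$$

Hence $\sigma(\bar z^m)\ge e_m\ge-(3/4)^mw$. □

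Informally, an iteration either halves the uncertainty about a given supporting line or satisfies that line with enough slack to offset a later violation.

## 4. Convergence

### 4.1. Continuous programs

**Theorem 1.** *Let $S$ be convex. Suppose that Algorithm Proximity completes $k$ iterations, and let $\bar z^k$ be the average of Lemma 2 taken over all of them. Then $\bar z^k\in S$ and*

$$
c\bar z^k\le L_k\le v^*,\qquad \phi_i(\bar x_i^k)\le\bar y_i^k+(3/4)^kw_i\quad(i=1,\dots,n).
$$

*Each function has been evaluated at most $9k+2$ times. In particular, if $S$ is a polytope, then $m(\epsilon)$ linear programs either prove (R) infeasible or produce an $\epsilon$-feasible point of cost at most $v^*$.*

*Proof.* The point $\bar z^k$ is a convex combination of points of $S$ that cost at most $L_k$. The remaining claims are Lemmas 1 and 2. □

**Corollary 1.** *Consider minimizing $\sum_i\phi_i(x_i)$ over a nonempty polytope $X\subseteq\prod_i[a_i,b_i]$. After $k$ linear programs, each with at most $9k+2$ lines per function, we obtain $\bar x\in X$ and a lower bound $L_k$ such that*

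$$
\sum_i\phi_i(\bar x_i)-L_k\le(3/4)^k\sum_iw_i.
$$

*Proof.* Apply Theorem 1 with cost $\sum_iy_i$ and with $y$ in a sufficiently large box. □

*Remark 3.* Suppose that the nonlinear relaxation at a branch-and-bound node fathoms the node even when its constraints are loosened by $\epsilon w_i$. Then $m(\epsilon)$ linear programs fathom it as well. Taking a variable as the objective gives the corresponding statement for range reduction.

### 4.2. Mixed-integer programs

If $S$ is not convex, an average of the iterates need not belong to $S$. Lemma 2 nevertheless applies to the iterates in any convex subset, even one that is unknown to the algorithm.

**Theorem 2.** *Suppose that $S$ is covered by $\tau$ convex sets, none of which contains a point of $Z_\epsilon$ with cost below $U\in\mathbb R\cup\{\infty\}$. Then, within $\tau m(\epsilon)$ iterations, the master problem becomes infeasible or its value reaches $U$.*

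*Proof.* Suppose that $K=\tau m(\epsilon)$ iterations are completed. One of the sets contains $m(\epsilon)$ iterates. Their average lies in that set, costs at most $L_K$, and belongs to $Z_\epsilon$ by Lemma 2. Hence $L_K\ge U$. □

The leaves of a branch-and-bound tree form such a cover, whatever convex disjunctions it uses. The number of master problems is therefore at most $m(\epsilon)$ times the number of leaves in the smallest tree that proves the bound $U$ from the nonlinear relaxations loosened by $\epsilon$.

For a bound in terms of the number of integer variables, we use Doignon's theorem [8]. It states that a finite family of convex sets in $\mathbb R^q$ with no common integer point has a subfamily of at most $2^q$ sets with no common integer point.

**Theorem 3.** *Let $S$ consist of the points of a polytope $P$ at which $q$ specified coordinates are integer, and let $K=2^qm(\epsilon)$. Either the algorithm proves (R) infeasible within $K$ iterations, or the mixed-integer linear program*

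$$
\min\{cz\mid z\in S,\ \ \hat\phi_i(x_i)\le y_i+\epsilon w_i,\ i=1,\dots,n\} \tag{2}
$$

*has a solution of cost at most $L_K\le v^*$. This solution is $\epsilon$-feasible. Each function is evaluated at most $9K+2$ times.*

*Proof.* Suppose that $K$ iterations are completed, and let

$$
C=\{z\in P\mid cz\le L_K,\ \ \hat\phi_i(x_i)\le y_i+\epsilon w_i\text{ for all }i\}.
$$

By Lemma 2, this compact convex set contains the average of any $m(\epsilon)$ iterates. We must show that $C$ meets $S$. This is clear if $q=0$.

Let $q\ge1$, and suppose that the projection $C'$ of $C$ onto the integer coordinates contains no integer point. Enclose $C'$ in a bounded open box. For each integer point of the box, choose an open half-space that contains $C'$ but not the point. These half-spaces, together with those defining the box, have no common integer point. By Doignon's theorem, at most $2^q$ of them already have none.

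The integer part of every iterate thus lies in the complement of one of these half-spaces. Some complement contains the integer parts of $m(\epsilon)$ iterates. It is convex, so it also contains the projection of their average. That projection belongs to $C'$, which is a contradiction.

Finally, $\hat\phi_i\ge\phi_i$ gives $\epsilon$-feasibility, and Lemma 1 bounds the evaluations. □

The bound does not involve $n$, the number of continuous variables, or the ranges of the integer variables.

### 4.3. Nonconvex programs

We now drop convexity and consider

$$
\text{(N)}\qquad\min\{cz\mid z\in S,\ \ y_i=\phi_i(x_i),\ i=1,\dots,n\},
$$

where each $\phi_i'$ is $M$-Lipschitz on $[a_i,b_i]$, with $M>0$. Products can be written as differences of squares. Hence (N) covers bounded factorable programs whose univariate functions are twice continuously differentiable on their ranges.

On an interval $I$, the function $\phi_i$ differs from its secant by at most $M|I|^2/8$. We modify Step 1 accordingly: $x_i$ must lie in some $I\in\Pi_i$, and $y_i$ must lie within $M|I|^2/8$ of the secant on $I$. This master problem is a relaxation of (N). It is a mixed-integer linear program when $S$ is as in Theorem 3. Write $x=(x_1,\dots,x_n)$, and let $\|\cdot\|$ be the Euclidean norm.

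**Theorem 4.** *Let (N) have a finite optimal value $v^*$. Suppose that there are $\lambda,\mu>0$ and a set $X^*$ of $\tau$ points of $\prod_i[a_i,b_i]$ such that*

$$
cz+\lambda\sum_i|y_i-\phi_i(x_i)|\ \ge\ v^*+\mu\min_{s\in X^*}\|x-s\|^2\qquad\text{for all }z\in S. \tag{3}
$$

*Run the modified algorithm with $\gamma\ge2\sqrt{\lambda M/\mu}$. For $j\ge1$, put $\delta=2^{-j}M\sum_i(b_i-a_i)^2$. Then some iteration $k\le\tau j$ satisfies*

$$
\sum_i|y_i^k-\phi_i(x_i^k)|\le\delta,\qquad v^*-\lambda\delta\le L_k\le v^*.
$$

*At that point, each partition has at most $(5\gamma+4)k+2$ breakpoints.*

*Proof.* Some $s\in X^*$ is a nearest point of $X^*$ to at least $j$ of the first $\tau j$ iterates. Define

$$
\psi_i=\max_{I\in\Pi_i}\big\{|I|-\operatorname{dist}(s_i,I)/\gamma\big\}>0.
$$

Bisection never increases $\psi_i$, and initially $\psi_i=b_i-a_i$.

Consider one of these $j$ iterates, $z$. Let $l_i$ be the length of the interval that the master problem selects for $x_i$. Then

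$$
\sum_i|y_i-\phi_i(x_i)|\le M\|l\|^2/4.
$$

Since $cz\le v^*$, condition (3) gives $\|x-s\|\le\gamma\|l\|/4$. The definition of $\psi_i$ gives $l_i\le\psi_i+|x_i-s_i|/\gamma$. Combining these,

$$
\|l\|\le\tfrac43\|\psi\|,\qquad\|x-s\|/\gamma\le\tfrac13\|\psi\|. \tag{4}
$$

After Step 2, each half of a bisected interval contributes at most $\psi_i/2$ to the new maximum. An interval that is not bisected satisfies $\gamma|I|\le\operatorname{dist}(s_i,I)+|x_i-s_i|$, so it contributes at most $|x_i-s_i|/\gamma$. By (4), $\|\psi\|^2$ is multiplied by at most $\frac14+\frac19<\frac12$.

At the $j$th of these iterates, the total violation is therefore at most $\frac49M\|\psi\|^2\le\delta$. The bound on $L_k$ follows from (3), and the number of breakpoints from Lemma 1. □

Condition (3) holds with $\lambda=1$, for example, for a separable objective with global quadratic growth away from finitely many minimizers. The ratio $\lambda M/\mu$ can be large, and the master problems can be hard. The theorem bounds only their number and size.

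### 4.4. Relation to earlier works

The sandwich rules of [19, 20] need order $\epsilon^{-1/2}$ lines for uniform accuracy $\epsilon$. Ben-Tal and Nemirovski [4] obtain logarithmic size for quadratic constraints by introducing auxiliary variables that exploit symmetry. Theorem 1 needs no auxiliary variables and no formula for the functions, but it solves a sequence of linear programs.

The closest result is that of Hochbaum and Shanthikumar [10]. They minimize a separable convex function over a polytope through logarithmically many linear programs. These have order $n\Delta$ segments per variable, where $\Delta$ is the largest subdeterminant of the constraint matrix. Their guarantee concerns the distance to an optimal solution, which we do not bound. For accuracy in objective value, Corollary 1 replaces $n\Delta$ by $O(\log(1/\epsilon))$, and Theorem 1 also allows nonlinear constraints.

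Dong et al. [9] minimize sums of $n$ convex functions, each of a bounded number of variables, with $O(n\log(n/\epsilon))$ sequential evaluations. For univariate functions, and in our normalization of accuracy, Theorem 1 uses $O(n\log(1/\epsilon))$ evaluations in only $O(\log(1/\epsilon))$ batches. For unstructured convex programs with $q$ integer and $p$ continuous variables, the bounds on evaluations reported in [3] are $\Omega(2^qp\log(1/\epsilon))$ and $O(2^qp(p+q)\log(1/\epsilon))$. Adaptive mixed-integer relaxations of nonconvex programs appear in [6, 15]. We know of no dimension-free exponential rate for them.

Several ingredients have precedents:

- Geometrically spaced breakpoints are used for concave costs in [12].
- Lemma 1 is analogous to the closure estimate for adaptive meshes in [5].
- Exponential averaging of subproblem solutions is used in [2].
- Certificates consisting of $2^q$ half-spaces are used in [1].

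Intervals that grow in proportion to their distance from the current point also give a short exact reduction for network flows. The argument uses secants in place of supporting lines.

**Proposition 1.** *Consider a feasible integer flow problem with $E$ arcs, integer demands, and integer capacities at most $U$, where $U\ge2$. Suppose that the arc costs are convex, take integer values in $[-U,U]$ at integer flows, and are accessible only through these values. An optimal flow can be found by solving $O(\log(EU))$ linear minimum-cost flow problems with $O(E\log U)$ arcs and integer costs of magnitude at most $2U^2$.*

*Proof.* Start from any integer feasible flow $p$. Let $g_e$ interpolate the cost $\phi_e$ at $p_e$ and at those points $p_e\pm2^j$, $j\ge0$, that respect the arc's bounds. Its domain is the interval spanned by these points. Minimizing $\sum_eg_e$ is a linear flow problem with parallel arcs. Its costs become integers when multiplied by $2^{\lfloor\log_2U\rfloor}$. Let $p'$ be an integer solution.

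Let $x$ be an optimal integer flow. If $2^j\le|x_e-p_e|<2^{j+1}$, then the breakpoint at distance $2^j$ from $p_e$ in the direction of $x_e$ lies between $(p_e+x_e)/2$ and $x_e$. Convexity gives

$$
g_e\big((p_e+x_e)/2\big)\le\big(\phi_e(p_e)+\phi_e(x_e)\big)/2,
$$

which also holds if $x_e=p_e$. Since $\phi_e\le g_e$, the optimality gap of $p'$ is at most half that of $p$. The gap is an integer that is initially at most $2EU$. □

Chen et al. [7, Theorem 1.1] solve linear minimum-cost flow problems with polynomially bounded integer data in time $E^{1+o(1)}$, with high probability. For polynomially bounded data, Proposition 1 extends this bound to exact integer flows with arbitrary integer-valued convex costs. The extension to convex costs in [7] requires additional structure on the costs and returns fractional flows.

## 5. Limits of outer-approximation

The following bounds apply to algorithms that know $S$, have unlimited computing power, and learn about the functions through evaluations. The subgradients returned are part of the construction. The algorithm only has to distinguish feasible instances from instances with no nearly feasible point.

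### 5.1. Number of evaluations

The proof of the next theorem runs the resisting-oracle argument of [17] on $2^q$ separate intervals, in the spirit of the transfer theorem of [3].

**Theorem 5.** *Even for $n=1$, a deterministic algorithm that distinguishes feasible instances of the form in Theorem 3 from instances with no $\epsilon$-feasible point needs at least $2^q\lfloor\log_{16}(1/(4^q\epsilon))\rfloor$ evaluations in the worst case.*

*Proof.* Let $r=\lfloor\log_{16}(1/(4^q\epsilon))\rfloor$, and assume $r\ge1$. For a string $\beta=(\beta_1,\beta')$ of signs $\pm1$, define a function and a window recursively:

$$
g_\emptyset(x)=|x|,\qquad g_\beta(x)=\max\Big\{|x|,\ \tfrac12+\tfrac1{16}g_{\beta'}(4x-\beta_1)\Big\},
$$

$$
J_\emptyset=(-1,1),\qquad J_\beta=\{x\mid 4x-\beta_1\in J_{\beta'}\}.
$$

Induction on the length of $\beta$ gives three facts.

1. $g_\beta$ is convex and 1-Lipschitz, and it equals $|x|$ for $|x|\ge1$.
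2. If $\beta$ has length $l$, the minimum of $g_\beta$ is $\eta_l$, where $\eta_0=0$ and $\eta_l=\frac12+\eta_{l-1}/16$. It is attained in $[-1,1]$. Thus $\eta_l-\eta_{l-1}=8\cdot16^{-l}$.
3. Appending a sign to $\beta$ can only increase $g_\beta$, and changes it only on $J_\beta$. The windows of the two extensions are disjoint subsets of $J_\beta$.

Given strings $\beta^j$ for $0\le j<2^q$, let

$$
\phi(x)=\sum_jg_{\beta^j}(x-2j)\qquad\text{on }[-1,2^{q+1}-1].
$$

Then $w\le4^{q+1}$. On $[2j-1,2j+1]$, the terms other than the $j$th sum to an affine function $A_j$ that does not depend on the strings. Let $u^j\in\{0,1\}^q$ be the binary expansion of $j$. Let $P$ be the convex hull of the segments

$$
\{(u,x,y)\mid u=u^j,\ |x-2j|\le1,\ y=A_j(x)+\eta_{r-1}\}.
$$

The points of $P$ with integer $u$ are exactly these segments. On segment $j$, the constraint $\phi(x)\le y$ reads $g_{\beta^j}(x-2j)\le\eta_{r-1}$. The instance is thus feasible if some string is shorter than $r$. If all strings have length $r$, every point of $S$ has violation at least $8\cdot16^{-r}>\epsilon w$.

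The adversary starts with empty strings. Whenever a query lies in $2j+J_{\beta^j}$ and $\beta^j$ is shorter than $r$, it appends a sign whose window misses the query. It then answers according to the current $\phi$. By the third fact, later extensions preserve all answers.

After fewer than $2^qr$ queries, some string is still shorter than $r$. The current instance is feasible, while extending all strings to length $r$ gives an instance with no $\epsilon$-feasible point. Both agree with every answer. □

For $\epsilon\le16^{-q-2}$, Theorems 3 and 5 show that the deterministic complexity is $\Theta(2^q\log(1/\epsilon))$ evaluations per function.

### 5.2. Functions of two variables

Call a *step* one simultaneous evaluation of each function. By Lemma 1, the algorithm of Theorem 1 can be carried out in $O(\log^2(1/\epsilon))$ steps. We show that bivariate functions require $\Omega(\epsilon^{-1/3})$ steps when $n$ is unrestricted.

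The construction makes the algorithm follow a chain of pointers, as in lower bounds on rounds of communication [18] and on parallel optimization [16]. The pointers are hidden by secret sharing with linear codes [13].

**Theorem 6.** *There is a constant $\kappa>0$ with the following property. For every sufficiently large $T$, there are $n=O(T^7)$, a polytope $P$, and a family of systems*

$$
z\in P,\qquad f_i(x_i)\le y_i\quad(i=1,\dots,n),
$$

*with $f_i$ convex and 1-Lipschitz on $[0,1]^2$, such that:*

1. *each system is either feasible, or every $z\in P$ violates one of its constraints by at least $\kappa T^{-3}$;*
2. *no randomized algorithm using $T$ steps decides which case holds with probability at least $2/3$ on every system.*

*Proof.* Let $H=8T$. Choose powers of two $N\in[40T,80T)$ and $G\in[360HN^2,720HN^2)$.

*The functions.* We work on $(t,\xi)\in[0,1]\times[0,3N]$ and rescale at the end. Define

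$$
F=\max_{v=-1,\dots,3N}(2v\xi-v^2t),\qquad \ell_v=2v\xi-(v^2-1)t\quad(0\le v<3N).
$$

Comparison with the terms $v\pm1$ of $F$ shows that $\ell_v\le F$ unless $|\xi-vt|<t$. For bits $b_0,\dots,b_{N-1}$, let

$$
f_b=\max\Big\{F,\ \max_{0\le\theta<N}\ell_{3\theta+1-b_\theta}\Big\}.
$$

The sectors $(3\theta-1)t<\xi<(3\theta+2)t$ are disjoint. In sector $\theta$, an evaluation can be answered from $\max\{F,\ell_{3\theta+1-b_\theta}\}$, and outside the sectors it can be answered from $F$. Each evaluation therefore reveals at most one bit.

For $\beta\in\{0,1\}$, let $e(\theta,\beta)$ be the point $(t,\xi,y)=(1,v',v'^2)$ with $v'=3\theta+\beta$. At this point,

$$
y=F,\qquad y-\ell_v=(v'-v)^2-1. \tag{5}
$$

Hence the origin and all points $e(\theta,b_\theta)$ satisfy $f_b\le y$.

*The code.* Let $s=1+H\log_2(NG)$, so that $s\le G/20$ for large $T$. There is a binary linear code of length $G+s$ whose distance and dual distance both exceed $(G+s)/10$. Indeed, a random subspace of dimension $\lfloor(G+s)/2\rfloor$ has this property by the union bound, since the binary entropy of $1/10$ is less than $1/2$.

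Delete the last $s$ coordinates to obtain a code $\mathcal C\subseteq\{0,1\}^G$, and let $\rho(W)$ be the deleted part of $W\in\mathcal C$. Then:

- distinct words of $\mathcal C$ differ in at least $G/20$ positions;
- if $W$ is uniform in $\mathcal C$, then $\rho(W)$ is uniform even given any set of at most $G/20$ positions of $W$.

*The instance.* Let $\mathbb F$ be the field with $G$ elements, and label $N$ of its elements as slopes $0,\dots,N-1$. Let $\mathcal A$ be the set of the $NG$ lines of $\mathbb F^2$ with these slopes. Identify $\mathcal A$ with the additive group $\{0,1\}^{\log_2(NG)}$, and write

$$
\rho=(\rho_0,\rho_1,\dots,\rho_H)\in\{0,1\}\times\mathcal A^H.
$$

There is one function $f_b$ for each layer $h=1,\dots,H$ and each point of $\mathbb F^2$, so $n=HG^2=O(T^7)$. Assign its bit $b_\theta$ to the line of slope $\theta$ through that point. The bits of layer $h$ then form one word $W_h(A)$ for each line $A\in\mathcal A$, indexed by the points of $A$ in a fixed order. Draw all these words independently and uniformly from $\mathcal C$.

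A sequence $V=(V_1,\dots,V_H)\in\mathcal C^H$ determines lines

$$
A_h(V)=\sum_{j<h}\rho_h(V_j)
$$

and a *verdict* $\sum_j\rho_0(V_j)\bmod2$. Define a point $z(V)$ as follows. In layer $h$, the function at the $u$th point of $A_h(V)$ receives the coordinates $e(\theta,V_h(u))$, where $\theta$ is the slope of that line. Every other function receives the origin.

Let $P$ be the convex hull of the points $z(V)$ with verdict $1$. It does not depend on the random words. These words determine the *true sequence* $V^*$ by the recursion $V_h^*=W_h(A_h^*)$, where $A_h^*=A_h(V^*)$.

*The gap.* If $V^*$ has verdict $1$, then $z(V^*)$ is feasible. Suppose instead that its verdict is $0$. Let $\Lambda(z)$ be the sum of $y-\ell_{3\theta+1-b_\theta}$ over the $HG$ functions on the lines $A_h^*$, where $\theta$ is the slope of the line in question.

Consider $V\ne V^*$. If $A_h(V)=A_h^*$, then by (5) layer $h$ contributes to $\Lambda(z(V))$ minus the Hamming distance between $V_h$ and $V_h^*$. If the two lines differ, they share at most one point, and the layer contributes at most $9N^2$. In the first layer where $V_h\neq V_h^*$, the lines agree. Therefore

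$$
\Lambda(z(V))\le-G/20+9HN^2\le-G/40.
$$

By linearity, this holds throughout $P$. Every point of $P$ thus violates some constraint by at least $1/(40H)$. Rescaling $\xi$ to $[0,1]$ and dividing the values by $27N^2$ makes the functions 1-Lipschitz and proves the first claim.

*The number of steps.* Fix the algorithm's random choices. Call a word *exposed* once more than $G/20$ of its positions have been queried, and reveal it completely at that time. In $T$ steps, at most $20TG\le|\mathcal A|/2$ words are exposed in each layer. Given the history, the words are independent, and $\rho$ is uniform on every unexposed word.

Let $r_j$ be the first layer $h$ for which $W_h(A_h^*)$ is unexposed after step $j$, or $H+1$ if there is none. This index is determined by the history, and $r_0=1$.

Condition on the history before step $j$, which also determines the words that will be exposed after that step. Suppose $r=r_{j-1}\le H$, and condition further on every word except $V_r^*$. For $h>r$, the line $A_h^*$ equals $\rho_h(V_r^*)$ plus a function of $A_{r+1}^*,\dots,A_{h-1}^*$. Hence $A_{r+1}^*,\dots,A_H^*$ are independent and uniform. It follows that $r_j-r_{j-1}>l$ has probability at most $2^{-l}$ for each $l\ge0$. The expected advance per step is at most $2$, so

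$$
\Pr[r_T=H+1]\le2T/H=1/4.
$$

If $r_T\le H$, condition in the same way after step $T$. The bit $\rho_0(V_{r_T}^*)$ is uniform and independent of the components of $\rho(V^*_{r_T})$ that determine the later lines. The verdict is therefore uniform. The algorithm succeeds with probability at most $\frac14+\frac34\cdot\frac12=\frac58<\frac23$. □

The polytope in Theorem 6 is specified by exponentially many points. The theorem is a bound on information, and we make no claim that this polytope has a short description.

## 6. Conclusions

We have shown that the quadratic rate of the sandwich algorithm can be replaced by an exponential one when supporting lines are placed according to the solutions of the relaxation. For univariate convex constraints with finite slopes, one bisection rule attains this rate independently of the number of functions and of the linear constraints that couple them. With $q$ integer variables and small $\epsilon$, it attains the optimal deterministic order $2^q\log(1/\epsilon)$ of evaluations per function. For bivariate functions known only through evaluations and coupled by a general polytope, no dimension-free exponential rate is possible. This gives a precise reason to decompose factorable programs all the way to univariate functions. The computational performance of the rule within a branch-and-bound solver remains to be tested.

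## References

1. Baes, M., Oertel, T., Weismantel, R.: Duality for mixed-integer convex minimization. Math. Program. **158**, 547–564 (2016)
2. Barahona, F., Anbil, R.: The volume algorithm: producing primal solutions with a subgradient method. Math. Program. **87**, 385–399 (2000)
3. Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. arXiv:2308.11153 (2023)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Binev, P., Dahmen, W., DeVore, R.: Adaptive finite element methods with convergence rates. Numer. Math. **97**, 219–268 (2004)
6. Burlacu, R., Geißler, B., Schewe, L.: Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. Optim. Methods Softw. **35**, 37–64 (2020)
7. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671 (2022)
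8. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. **3**, 71–85 (1973)
9. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
10. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37**, 843–862 (1990)
11. Kelley, J.E.: The cutting-plane method for solving convex programs. J. SIAM **8**, 703–712 (1960)
12. Magnanti, T.L., Stratila, D.: Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148 (2012)
13. Massey, J.L.: Minimal codewords and secret sharing. In: Proc. 6th Joint Swedish–Russian Workshop on Information Theory, 1993, pp. 276–279
14. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
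15. Nagarajan, H., Lu, M., Wang, S., Bent, R., Sundar, K.: An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs. J. Global Optim. **74**, 639–675 (2019)
16. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
17. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983
18. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)
19. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
20. Tawarmalani, M., Sahinidis, N.V.: Global optimization of mixed-integer nonlinear programs: A theoretical and computational study. Math. Program. **99**, 563–591 (2004)
21. Tawarmalani, M., Sahinidis, N.V.: A polyhedral branch-and-cut approach to global optimization. Math. Program. **103**, 225–249 (2005)
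22. Westerlund, T., Pettersson, F.: An extended cutting plane method for solving convex MINLP problems. Comput. Chem. Eng. **19**, S131–S136 (1995)
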